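\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mai}{\mathcal{M}^{\mathit{ai}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\ts}[1]{\lVert #1\rVert}

\title{One Construction for Four Semantics\\ of Ambiguous Language}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Kets gave four semantics for a logic of probability and
common belief in which players may read the same proposition
differently. Their main theorem says that each semantics, applied to the
structures in which the probabilities it refers to exist, validates
exactly the formulas that are valid without ambiguity. Their proof uses
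three model constructions, two of them twice. We give a self-contained
proof that uses one. It also covers structures with uncountably many
information sets, for which a step of the original argument fails.
\end{abstract}

\section{Introduction}

Two people who hear the same sentence need not take it to describe the
same event. Halpern and Kets \cite{HK12} model this by giving each player
her own interpretation of the primitive propositions, and observe that
players with a common prior can then agree to disagree, in contrast to
Aumann's theorem \cite{Aumann}. A player may or may not realize that
others read the language differently, and the ambiguity may or may not
extend to the signals that determine what the players know. This gives
four semantics.

The main theorem about these semantics (Proposition 4.1 of \cite{HK12},
restated as Theorem 3.1 of \cite{HK14}) is that, when priors are allowed
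to differ, none of them changes the set of valid formulas. The proof in
\cite{HK12} treats the semantics one at a time. One construction imposes
a single player's interpretation on everyone. A second makes a copy of
the state space for each player. Both are then repeated for ambiguous
signals. A third passes to the reachable states and gives each
information set a name. Each of these five reductions needs a check that
truth is preserved. The last also assumes that only countably many
information sets are reachable, which need not be so
(Example~\ref{ex:gap}).

We replace the five reductions by one. The only feature of the four
semantics that matters is introspection: a statement about player $j$'s
probabilities has the same truth value at every point that is consulted
in evaluating it. So we can discard the given partitions, and let $j$'s
information be the truth values of those statements about her
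probabilities that are relevant to the formula at hand. Introspection
shows both that her old beliefs live on the new information sets and that
there are only countably many of these sets. The result is one
counterexample that works for all the semantics at once.

The ingredients have a history. The language is essentially that of Fagin
and Halpern \cite{FH}. Taking state--player pairs as states, naming
information sets by fresh propositions, and mixing posteriors to get a
prior all come from \cite{HK12}. Grouping points by the formulas they
satisfy is the filtration method of modal logic. The closest uses we know
are the completeness proofs for Harsanyi type spaces of Heifetz and
Mongin \cite{HM} and Zhou \cite[Theorem 3.5]{Zhou}; Zhou, in particular,
groups maximal consistent sets by their probability formulas. Those
proofs work in a finite language without common belief. We handle common
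belief by keeping all levels of mutual belief and using the fact that
they decrease, which is familiar from Monderer and Samet \cite{MS}. Our
contribution is to combine these ideas into a single reduction. No result
from these papers is assumed.

Section~\ref{sec:model} recalls the logic, Section~\ref{sec:proof} proves
the theorem, and Section~\ref{sec:disc} comments on the scope of the
argument.

\section{Syntax and Semantics}\label{sec:model}

The definitions are those of \cite{HK12}, in notation that lets us treat
the four semantics together.

\subsection{Syntax}

Let $N=\{1,\ldots,n\}$ be the set of players. Given a countable set
$\Phi$ of primitive propositions, the language $\mathcal{L}_n^C(\Phi)$ is
built using $\neg$, $\wedge$, an operator $CB_G$ for each nonempty
$G\subseteq N$, and formulas
\begin{equation}\label{eq:prob}
a_1\pr_j(\psi_1)+\cdots+a_r\pr_j(\psi_r)\ge b
\end{equation}
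with $a_1,\ldots,a_r,b$ rational. We call (\ref{eq:prob}) a
\emph{$j$-formula}. Write $B_j\psi$ for $\pr_j(\psi)\ge1$, and put
$EB_G^0\psi=\psi$ and $EB_G^{k+1}\psi=\bigwedge_{j\in G}B_jEB_G^k\psi$.

\subsection{Structures, priors, and signals}

A \emph{structure} $M$ over $\Phi$ has a state space $\Omega$ and, for
each player $j$, a partition $\Pi_j$ of $\Omega$ into \emph{cells}, a
probability space $(\Omega_{j,\omega},\F_{j,\omega},\mu_{j,\omega})$ for
each state $\omega$, and an interpretation assigning a set
$[[p]]_j\subseteq\Omega$ to each $p\in\Phi$. The notation $[[\cdot]]_j$
extends to propositional formulas, and $\Pi_j(\omega)$ is the cell
containing $\omega$. For all $i,j,\omega,\omega',p$, we require:
\begin{description}
\item[A1.] $\Omega_{j,\omega}=\Pi_j(\omega)$.
\item[A2.] Player $j$'s probability space is constant on each cell of
$\Pi_j$.
\item[A3.] $\Pi_j(\omega)\cap\Pi_i(\omega')\in\F_{j,\omega}$.
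\item[A4.] $\Pi_j(\omega)\cap[[p]]_j\in\F_{j,\omega}$.
\end{description}
The structure has a \emph{common interpretation} if $[[p]]_j$ never
depends on $j$.

To model ambiguity of information, $M$ is also equipped with priors and
signals. Player $j$'s \emph{prior} is a probability space
$(\Omega,\F_j,\nu_j)$ that generates her beliefs: $\F_j$ contains all
players' cells, $\F_{j,\omega}$ is the restriction of $\F_j$ to
$\Pi_j(\omega)$, and $\mu_{j,\omega}=\nu_j(\cdot\mid\Pi_j(\omega))$
whenever $\nu_j(\Pi_j(\omega))>0$. Her \emph{signals} are propositional
formulas $\sigma_{j,\omega}$ such that:
\begin{description}
\item[A5.] $[[\sigma_{j,\omega}]]_j=\Pi_j(\omega)$.
\item[A6.] For each $i$, the sets $[[\sigma_{j,\omega}]]_i$
($\omega\in\Omega$) form a partition of $\Omega$, and
$\omega\in[[\sigma_{j,\omega}]]_i$.
\end{description}

\subsection{The four semantics}\label{sec:sem}

Formulas are evaluated at \emph{points} $x=(\omega,i)$ of
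$X=\Omega\times N$, read ``at state $\omega$, according to player $i$''.
For each $x$ and $j$, a semantics specifies a set $C_j(x)\subseteq X$ and
a probability measure $m_{j,x}$ on it:
\[
\begin{array}{l|l|l}
\text{semantics} & C_j(\omega,i) & m_{j,(\omega,i)}\\ \hline
\vDash^{\mathit{out}} & \Pi_j(\omega)\times\{i\} & \mu_{j,\omega}\\
\vDash^{\mathit{in}} & \Pi_j(\omega)\times\{j\} & \mu_{j,\omega}\\
\vDash^{\mathit{out,ai}} & [[\sigma_{j,\omega}]]_i\times\{i\}
   & \nu_j(\cdot\mid[[\sigma_{j,\omega}]]_i)\\
\vDash^{\mathit{in,ai}} & [[\sigma_{j,\omega}]]_j\times\{j\}
   & \nu_j(\cdot\mid[[\sigma_{j,\omega}]]_j)
\end{array}
\]
These are outermost and innermost scope, without and with ambiguity of
information. The measures act on the state coordinate. We regard
$m_{j,x}$ as a measure on $X$, by measuring a set through its
intersection with $C_j(x)$.

Let $\ts{\psi}\subseteq X$ be the set of points where $\psi$ holds. A
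primitive proposition $p$ holds at $(\omega,i)$ iff $\omega\in[[p]]_i$.
Negation and conjunction are classical, and
$\ts{CB_G\psi}=\bigcap_{k\ge1}\ts{EB_G^k\psi}$. The $j$-formula
(\ref{eq:prob}) holds at $x$ iff
\[
a_1m_{j,x}(\ts{\psi_1})+\cdots+a_rm_{j,x}(\ts{\psi_r})\ge b.
\]
This clause presupposes, here as in \cite{HK12}, that the probabilities
exist: the sets being measured are measurable, and the events being
conditioned on have positive prior probability. Since A1--A6 do not
guarantee this, each semantics is understood to apply to the structures
in which it is so defined. (Remark~\ref{rem:weak} treats a more liberal
reading.)

\section{Removing ambiguity}\label{sec:proof}

Fix a countably infinite set $\Psi$ of primitive propositions. Let $\M$
be the class of structures over nonempty sets $\Phi\subseteq\Psi$ with
$\Psi\setminus\Phi$ infinite, and let $\Mai$ consist of those equipped
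with priors and signals. A subscript $c$ restricts a class to common
interpretations. With a common interpretation, truth does not depend on
the player coordinate, so $\vDash^{\mathit{out}}$ and
$\vDash^{\mathit{in}}$ coincide and are written $\vDash$. A formula is
\emph{valid} in a class if it holds at every point of every structure in
the class whose language contains it.

\begin{theorem}[Halpern and Kets]\label{thm:main}
For each $\varphi\in\mathcal{L}_n^C(\Psi)$, these six validity statements
are equivalent:
\[
\begin{array}{lll}
\text{(a) }\M_c\vDash\varphi; &
\text{(b) }\M\vDash^{\mathit{out}}\varphi; &
\text{(c) }\M\vDash^{\mathit{in}}\varphi;\\[2pt]
\text{(d) }\Mai_c\vDash\varphi; &
\text{(e) }\Mai\vDash^{\mathit{out,ai}}\varphi; &
\text{(f) }\Mai\vDash^{\mathit{in,ai}}\varphi.
\end{array}
\]
\end{theorem}

\begin{proof}
Call a structure in $\Mai_c$ \emph{plain} if each player's prior is
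positive on each of her cells. In a plain structure, the rows of the
table differ only in the player coordinate, so the four semantics agree.
They are defined, by A3 and A4, because each probability formula holds on
a countable union of cells. A plain counterexample to $\varphi$ thus
refutes all of (a)--(f). So it suffices to take a structure $M$ in which
$\varphi$ fails under one of the semantics, and produce a plain structure
$M'$ in which it fails. Below, $X$, $C_j$, $m_{j,x}$, and $\ts{\cdot}$
refer to $M$ and that semantics.

If $y\in C_j(x)$, then $m_{j,y}=m_{j,x}$, by A2 in the first two rows of
the table and by A6 in the last two. Hence
\begin{equation}
\text{if $y\in C_j(x)$, then $x$ and $y$ satisfy the same $j$-formulas.}
\tag{$*$}
\end{equation}

\emph{The partitions.} Let $\Sigma$ be the smallest set of formulas that
contains $\varphi$, is closed under subformulas, and contains every
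$EB_G^k\psi$ whenever it contains $CB_G\psi$. Let $\Pi'_j$ be the
partition of $X$ in which two points share a cell iff they satisfy the
same $j$-formulas in $\Sigma$. By $(*)$, $C_j(x)\subseteq\Pi'_j(x)$.

This partition is countable. Indeed, apart from finitely many subformulas
of $\varphi$, the $j$-formulas in $\Sigma$ form finitely many sequences
$\beta_k=B_jEB_G^k\psi$ ($k\ge0$) with $j\in G$. If $\beta_{k+1}$ holds
at $x$, then some $y\in C_j(x)$ satisfies $EB_G^{k+1}\psi$, and hence its
conjunct $\beta_k$. By $(*)$, $\beta_k$ holds at $x$. So the truth values
along a sequence are fixed by the first index, possibly $\infty$, at
which it fails. A cell is therefore specified by finitely many truth
values and finitely many such indices.

\emph{The structure.} Let $\F$ be the $\sigma$-algebra on $X$ generated
by the sets $\ts{\psi}$, $\psi\in\Sigma$. Every $m_{j,x}$ is defined on
$\F$, and $\F$ contains the new cells, since $\Sigma$ is countable. For
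each $j$ and $c\in\Pi'_j$, choose a point $x_{j,c}\in c$ and a weight
$w_{j,c}>0$, with $\sum_c w_{j,c}=1$. Define a prior on $\F$ by
\[
\nu'_j=\sum_{c\in\Pi'_j}w_{j,c}\,m_{j,x_{j,c}}.
\]
The summand indexed by $c$ is concentrated on
$C_j(x_{j,c})\subseteq c$, so
\begin{equation}\label{eq:post}
\nu'_j(c)=w_{j,c}>0
\qquad\text{and}\qquad
\nu'_j(\cdot\mid c)=m_{j,x_{j,c}}.
\end{equation}
As there are countably many cells, we can choose distinct propositions
$q_{j,c}\in\Psi$ not occurring in $\varphi$, leaving infinitely many
propositions unused. Let $M'$ have state space $X$, partitions $\Pi'_j$,
and the beliefs generated by the priors $\nu'_j$. Its propositions are
the $p$ occurring in $\varphi$, which all players interpret as $\ts{p}$,
and the $q_{j,c}$, which all players interpret as $c$. Player $j$'s
signal on $c$ is $q_{j,c}$. Then A3 and A4 hold because these sets lie in
$\F$, and A1, A2, A5, and A6 hold by construction. Thus $M'$ is plain.

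\emph{Truth is preserved.} We claim that each $\theta\in\Sigma$ holds in
$M'$ at exactly the states in $\ts{\theta}$. We use induction on the
nesting depth of common-belief operators and, within each depth, on
length. Primitive propositions and Boolean connectives are immediate. So
is $CB_G\psi$, since the formulas $EB_G^k\psi$ are in $\Sigma$ and have
smaller depth. If $\theta$ is the $j$-formula (\ref{eq:prob}) and
$x\in c\in\Pi'_j$, then
\begin{align*}
\theta\text{ holds at state $x$ of }M'
&\iff \textstyle\sum_\ell a_\ell\,m_{j,x_{j,c}}(\ts{\psi_\ell})\ge b\\
&\iff x_{j,c}\in\ts{\theta}\\
&\iff x\in\ts{\theta}.
\end{align*}
The first step uses (\ref{eq:post}) and the induction hypothesis, the
second the semantics in $M$, and the third the definition of $\Pi'_j$.
This proves the claim. Since $\ts{\varphi}\ne X$, the formula $\varphi$
fails in $M'$.
\end{proof}

Halpern and Kets also draw from their proof the conclusion that an
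ambiguous structure can be traded for an unambiguous one satisfying the
same formulas. Our construction gives this too.

\begin{proposition}
Let $M$ be a structure over $\Phi$, and fix any of the four semantics
that is defined in $M$. There is a common-interpretation structure over
$\Phi$, with state space $\Omega\times N$, whose state $(\omega,i)$
satisfies exactly the formulas that hold at the point $(\omega,i)$ of
$M$.
\end{proposition}

\begin{proof}
Define $\Pi'_j$, $\F$, and $x_{j,c}$ as above, with
$\Sigma=\mathcal{L}_n^C(\Phi)$. There may now be uncountably many cells,
but each still lies in $\F$, and no priors or signals are needed. Give
player $j$ the measure $m_{j,x_{j,c}}$ on the restriction of $\F$ to $c$,
and interpret each $p\in\Phi$ as $\ts{p}$. Then A1--A4 hold, and the
induction applies unchanged. It also shows that all truth sets lie in
$\F$.
\end{proof}

The count of cells in the proof of Theorem~\ref{thm:main} meets a real
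need, since A5 allows only countably many cells. In proving that (d)
implies (a), Halpern and Kets \cite{HK12} restrict to the states
reachable from a given state by a chain of overlapping cells, and assert
that countably many cells remain. The next example shows that this can
fail.

\begin{example}\label{ex:gap}
Let $\Omega=[0,1]$, with one proposition, which both of two players
interpret as $[0,\frac12]$. Player 1 has the single cell $\Omega$, with
Lebesgue measure. Player 2's cells are the singletons. Then A1--A4 hold
and every formula defines an interval, so all probabilities exist. Every
state is reachable from every other, yet player 2 has uncountably many
cells.
\end{example}

\begin{remark}\label{rem:weak}
One might admit $M$ as a counterexample to $\varphi$ as soon as the terms
$\pr_j(\psi)$ occurring in $\Sigma$ have values at all points, even if
other terms do not. The theorem holds on this reading as well. The
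argument about the partitions is unaffected. The truth values at a point
of all formulas in $\Sigma$ are fixed by its $n$ new cells and the
propositions in $\varphi$. So the formulas $\psi$ for which $\pr_j(\psi)$
occurs in $\Sigma$ cut $C_j(x)$ into countably many measurable pieces.
Move the mass of each piece to one of its points. (If there is no such
$\psi$, take any point mass in $C_j(x)$.) This gives a measure on all
subsets of $X$ that assigns the same values to these terms, and the rest
of the proof applies with it in place of $m_{j,x}$.
\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that one construction removes ambiguity under all four
semantics. It used just two facts about the table in
Section~\ref{sec:sem}: each row satisfies $(*)$, and each gives the
standard semantics on plain structures. Any other row with these
properties has the same valid formulas, under the same convention that
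its probabilities exist. For instance, suppose that only the players in a
set $S$ are aware of ambiguity, so that at $(\omega,i)$ we use innermost
scope if $i\in S$ and outermost scope otherwise. The two scopes give the
same $C_j$ and the same measure at points $(\omega,j)$, so $(*)$ still
holds, and the valid formulas are again those in (a).

The construction does not in general preserve a common prior, and under
innermost scope none could. As Halpern and Kets point out, a single state
at which player 1 reads $p$ as true and player 2 reads it as false
already yields an agreement to disagree. Their separate results on common
priors are not reproved here.

\end{document}
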